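# On Minimal Intractable Constraint Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constraint language is minimally intractable if its CSP is NP-hard and becomes polynomial when any one relation is removed. We ask how many relations such a language can have over $d$ values. Assuming P ≠ NP, we show that for large $d$ the maximum lies between $\mu(d)$ and $\mu(d)+d^6$, where $\mu(d)=\Theta(3^{d/3})$ is the Moon–Moser number. If constants are available for free, the maximum is at most $4d^9$. These quantities are Helly numbers. The same exponential estimate holds for every class defined by a finite nontrivial system of height-one identities with an idempotent Boolean model, while the idempotent version of such a class has a polynomial bound. As a consequence, strong backdoors of size $k$ to majority languages, or to languages of bounded width with constants, can be found in time $(rd)^{O(k)}N^{O(1)}$ on instances of size $N$ and arity $r$. For the class of all tractable languages, the Exponential Time Hypothesis rules out time $2^{o(d)k}N^{O(1)}$.

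## 1 Introduction

When a constraint language is intractable, a small part of it is often to blame. On the Boolean domain, for instance, Schaefer's theorem [17] lists six tractable classes. Picking one relation outside each of them gives a hard sublanguage with at most six relations.

Carbonnel, Cooper and Hebrard [9] showed that bounds of this kind make backdoors easy to find. They call a class $T$ of languages *$h$-Helly* if every language outside $T$ has a sublanguage of at most $h$ relations outside $T$. A search for a strong backdoor then only needs to branch on the variables of $h$ constraints. They also showed that many large classes, such as the Mal'tsev languages, are not $h$-Helly for any $h$.

Their large obstructions use more and more values. Since exploiting a backdoor of size $k$ over $d$ values already costs $d^k$, a Helly number that grows slowly with $d$ would do little harm. We therefore ask: *what is the Helly number of a tractable class on $d$ values?* For the class of all tractable languages, this is the maximum size of a minimally intractable language. Counting candidate polymorphisms gives the upper bound $d^{O(d^3)}$, and we know of no better one in the literature.

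We consider the class $T_\Sigma$ of languages whose polymorphisms satisfy a fixed system $\Sigma$ of height-one identities, and the class $T^{\rm id}_\Sigma$ in which these polymorphisms must be idempotent. We require $\Sigma$ to be finite, nontrivial, and satisfiable by idempotent Boolean operations. Our contributions are the following.

- The Helly number of $T^{\rm id}_\Sigma$ is polynomial in $d$, whatever the arity of the relations.
- For large $d$, the Helly number of $T_\Sigma$ lies between $\mu(d)+d/3-1$ and $\mu(d)+d^6$. Its main term thus does not depend on $\Sigma$. For relations of a fixed, sufficiently large arity $r$, it is $(1+o(1))\binom dr$. Both results come from a structure theorem: in a large minimal obstruction, almost every relation is there to forbid one transversal of a common partition of the domain.
- Backdoors to $T^{\rm id}_\Sigma$ can be found with $(rd)^{O(k)}N^{O(1)}$ steps and membership tests. For $T_\Sigma$ and $r=O(d)$, the corresponding factor is $2^{O(dk)}$, and it cannot be lowered to $2^{o(d)k}$ under the Exponential Time Hypothesis.

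Section 2 gives the background. Sections 3 and 4 bound the Helly numbers with and without idempotency, and Section 5 applies the bounds to backdoors.

## 2 Preliminaries

**Languages and backdoors.** A *language* is a finite set of relations over a finite domain. The relations of a CSP instance are given as lists of tuples. We write $N$ for the size of the instance, $d$ for its domain size and $r$ for its maximum arity. Assigning a variable keeps the compatible tuples and deletes the corresponding column. A set of variables is a *strong backdoor* to a class $T$ if each of its assignments leaves an instance whose language is in $T$. STRONG $T$-BACKDOOR asks whether such a set of size at most $k$ exists.

A *polymorphism* of $\Gamma$ is an operation that, applied coordinatewise, preserves every relation of $\Gamma$. It also preserves every relation *definable* from $\Gamma$ by conjunction and existential quantification. We use two classical facts. Every polymorphism of the Boolean 1-in-3 relation is a projection, and so is every idempotent polymorphism of $\neq$ on three values.

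**Conditions.** An identity has *height one* if each side is a single operation symbol applied to variables. A *condition* is a finite set $\Sigma$ of such identities that can be satisfied on $\{0,1\}$ by idempotent operations, but not by projections. We fix a condition $\Sigma$ throughout, with $s$ operation symbols of maximum arity $a$. Necessarily $a\ge2$.

Let $T_\Sigma$ be the class of languages having polymorphisms that satisfy $\Sigma$. Let $T_\Sigma^{\rm id}$ be the subclass in which they can be chosen idempotent. Both classes are closed under taking sublanguages.

*Example 1.* Let $\Sigma$ consist of
$$f(x,y,y)=g(y,x,x)=g(x,x,y),\qquad f(x,y,x)=g(x,y,x).$$
By [15] and the dichotomy theorem [6, 18], CSP($\Gamma$) is polynomial if $\Gamma\in T_\Sigma$ and NP-complete otherwise. The class $T^{\rm id}_\Sigma$ draws the same line for $\Gamma$ together with all *constants*, that is, singleton unary relations. Here $s=2$ and $a=3$.

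*Example 2.* The majority languages form the class $T^{\rm id}_\Sigma$ for $f(x,x,y)=f(x,y,x)=f(y,x,x)=f(x,x,x)$. The Mal'tsev languages are obtained similarly. The class $T_{BW}$ of languages that have bounded width with constants is also of this form, with $s=2$ and $a=4$ [9, Example 2].

**Lemma 1.** *(a) Every finite set with a distinguished element $o$ carries idempotent operations that satisfy $\Sigma$ and preserve each subset $\{o,v\}$. In particular, $T^{\rm id}_\Sigma$ contains every language whose relations have at most one tuple.*

*(b) Membership of $\Gamma$ in $T_\Sigma$ or $T^{\rm id}_\Sigma$ does not depend on which finite set containing the values of $\Gamma$ is taken as the domain.*

*Proof.* We use reflections [3]. Take operations on a set $E$ that satisfy $\Sigma$, and a nonempty $D\subseteq E^n$. Apply the operations coordinatewise and then apply a fixed map $E^n\to D$ that is the identity on $D$. The resulting operations on $D$ satisfy $\Sigma$, and idempotency is retained.

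For (a), take $E=\{0,1\}$, represent $o$ by the zero vector, and represent the other elements by unit vectors. For (b), the case $n=1$ shrinks the domain. To enlarge a domain $E$ with $|E|\ge2$, identify it with the diagonal of $E^n$. Languages with at most one value are covered by (a). ∎

**Helly numbers.** A language is *$T$-critical* if it is outside $T$ and all its proper sublanguages are in $T$. Let $h_T(d)$ be the maximum size of a $T$-critical language over $d$ values. This is the Helly number of [9], restricted to such languages. We write $h_T(d,r)$ when the arity is also bounded by $r$.

**Retractions.** An *endomorphism* is a unary polymorphism, and its *rank* is the size of its image. The rank $\operatorname{rk}\Gamma$ of a language is the least rank of an endomorphism. On a fixed domain, it cannot decrease when relations are added.

A *retraction onto $C$* is an endomorphism with image $C$ that fixes $C$ pointwise. Every endomorphism of least rank has a power that is a retraction onto the same image. We write $R|_C$ for the set of tuples of $R$ with all entries in $C$, and $\Gamma|_C=\{R|_C:R\in\Gamma\}$. The next lemma is the usual reduction to cores [8].

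**Lemma 2.** *Let $e$ be a retraction of $\Gamma$ onto $C$. If $\Gamma|_C\in T^{\rm id}_\Sigma$, then $\Gamma\in T_\Sigma$. The converse holds if $|C|=\operatorname{rk}\Gamma$.*

*Proof.* For the first statement, apply $e$ to all arguments of the operations. For the converse, take polymorphisms $f_i$ of $\Gamma$ that satisfy $\Sigma$, and put $g_i(x)=e(f_i(x,\dots,x))$ for $x\in C$. Since $g_i\circ e$ is an endomorphism of $\Gamma$, the map $g_i$ permutes $C$. Its inverse is one of its powers, and hence preserves $\Gamma|_C$. Two symbols that occur in a common identity have the same $g_i$. So the operations $g_i^{-1}\circ e\circ f_i$ on $C$ are idempotent polymorphisms of $\Gamma|_C$ that satisfy $\Sigma$. ∎

**Taylor algebras.** A finite idempotent algebra is *Taylor* if its term operations satisfy identities that projections on $\{0,1\}$ cannot satisfy. The idempotent polymorphisms of a language in $T^{\rm id}_\Sigma$ form such an algebra. A Taylor algebra $A$ has a cyclic term operation of every prime arity $p>|A|$ [2]. If it is abelian, it has a Mal'tsev term [12].

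## 3 Idempotent classes

We will view the search for polymorphisms as a CSP. This requires an auxiliary bound on unsatisfiable instances that is polynomial in the domain size.

### 3.1 An auxiliary bound

**Proposition 1.** *Let $A$ be a Taylor algebra with $d$ elements. If a family of subuniverses of $A^n$ has empty intersection, then so does a subfamily of size at most $(nd)^2$.*

We derive this from Zhuk's theory of strong subuniverses [19, Sections 2.2 and 2.3]. For every Taylor algebra $A$, Zhuk defines *steps* $B>C$ between nonempty subuniverses $C\subsetneq B$ of $A$. They have five types: BA, C, S, L and PC. A *chain* of $A$ is a sequence of steps $A=B_0>\dots>B_\ell$ with $\ell\ge0$; his notation is $B_\ell\lll A$. From the definitions we need only the following.

- In a step of type BA, $C$ is *binary absorbing* in $B$: some binary term $t$ satisfies $t(B,C)\cup t(C,B)\subseteq C$.
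- In a step of type L, $C$ is a block of a congruence $\sigma$ of $B$ such that $B/\sigma$ is abelian. Every other block $C'$ of $\sigma$ also gives a step $B>C'$ of type L.

We regard the type and the congruence as part of the step. Zhuk proves the following for Taylor algebras.

- **(Z1)** A chain that ends in a set with more than one element can be extended.
- **(Z2)** If $B$ ends a chain of $A$ and $\varphi:A\to A'$ is a surjective homomorphism, then $\varphi(B)$ ends a chain of $A'$.
- **(Z3)** Let $Q$ be a subdirect subuniverse of $A_1\times\dots\times A_n$ with $n\ge3$, and let $B_i>C_i$ be the last step of a chain of $A_i$. Suppose that $Q$ misses $C_1\times\dots\times C_n$, but meets this product whenever a single factor $C_j$ is replaced by $B_j$. Then the $n$ steps all have type BA or all have type L.

We first pass to a minimal Taylor reduct, following [1]. Fix a prime $p>d$. Among the $p$-ary cyclic term operations of $A$, choose $w$ generating an inclusion-minimal clone, and replace $A$ by $(A;w)$. No subuniverse of $A^n$ is lost, and we gain the following property.

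- **(M)** If $C$ is binary absorbing in a subalgebra $B$ of $A$, then $w$ maps every tuple of $B^p$ that has an entry in $C$ into $C$.

To see this, let $t$ witness the absorption. The term $t(x_1,t(x_2,\dots,t(x_{p-1},x_p)\dots))$ has the stated property. So does the cyclic operation $w'$ obtained by applying $w$ to the $p$ cyclic shifts of this term. By minimality, $w$ is given by a term in $w'$. By induction on that term, its value on $B^p$ lies in $C$ whenever a variable occurring in it takes a value in $C$. Since $w$ is cyclic, the same holds for every variable.

Given one chain in each of the subalgebras $A_1,\dots,A_n$ of $A$, a *box* is a product $X=X_1\times\dots\times X_n$ of members of these chains. It *restricts* coordinate $i$ if $X_i\ne A_i$. The box $X^+$ is obtained by moving every restricted factor one step up its chain.

**Lemma 3.** *Let $Q$ be a subdirect subuniverse of $A_1\times\dots\times A_n$. Let $X$ be a maximal box disjoint from $Q$, and suppose that it restricts at least three coordinates. Then at each restricted coordinate $i$ the step $X_i^+>X_i$ has type L, with some congruence $\sigma_i$. Moreover, a single term $m$ is a Mal'tsev operation on all the quotients $X_i^+/\sigma_i$.*

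*Proof.* By maximality, (Z3) applies to the projection of $Q$ on the restricted coordinates. Suppose that all steps have type BA. Take distinct restricted coordinates $j,j'$ and tuples $q,q'\in Q\cap X^+$ that leave $X$ only at $j$ and only at $j'$, respectively. By (M), $w(q,q',\dots,q')\in Q\cap X$, a contradiction. So all steps have type L. The product of the quotients is then an abelian Taylor algebra, and has a Mal'tsev term. ∎

Following [7], a *fork* of $R\subseteq A^n$ consists of a position $i$ and two distinct values that are taken at $i$ by two tuples of $R$ agreeing before $i$. The *signature* of $R$ records its forks and the tuples in its projections on one or two coordinates. It has at most
$$n\binom d2+nd+\binom n2d^2\le(nd)^2$$
items, and it can only lose items when $R$ shrinks.

**Lemma 4.** *Every nonempty subuniverse $R$ of $A^n$ has a tuple that lies in all subuniverses $Q\subseteq R$ with the same signature as $R$.*

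*Proof.* By (Z1), some chain of the algebra $R$ ends in a singleton $\{t\}$. Let $A_i$ be the $i$-th projection of $R$. By (Z2), we can fix a chain of $A_i$ that ends in $\{t_i\}$.

Suppose that $Q\subseteq R$ has the same signature and $t\notin Q$. Take the shortest prefix of $t$ that is not a prefix of a tuple of $Q$, and project $t$, $Q$ and $R$ on its coordinates. The signatures remain equal. We may therefore assume that $t=(u,t_n)$ and that $Q$ meets $\{u\}\times A_n$. The last chain has a step $B>C$ such that $Q$ meets $\{u\}\times B$ and misses $\{u\}\times C$. Choose $z\in B\setminus C$ with $(u,z)\in Q$.

Extend $\{u\}\times C$ to a maximal box disjoint from $Q$. Because of $(u,z)$, it has the form $X\times C$. This box contains $t\in R$, and $Q$ and $R$ have the same unary and binary projections. Hence it restricts at least three coordinates. By Lemma 3, the step $B>C$ has type L. Let $C'$ be the block of its congruence that contains $z$, and let $m$ be the term given by the lemma.

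Now consider the subdirect relation
$$F=\{(x,b,b') : (x,b)\in Q\text{ and }(x,b')\in Q\}.$$
For its last two coordinates we use the last chain down to $B$, followed by $C'$ and by $C$, respectively. The relation $F$ misses $X^+\times C'\times C$. Indeed, a tuple $(x,b,b')\in F$ in this box would give
$$m\big((u,z),(x,b),(x,b')\big)\in Q\cap(X\times C).$$

Extend $X^+\times C'\times C$ to a maximal box disjoint from $F$. The factor $C$ cannot grow, since $(u,z,z)\in F$. The factor $C'$ cannot grow either: by maximality of $X\times C$ there is some $(x,b')\in Q\cap(X^+\times C)$, and then $(x,b',b')\in F$. So the new box has the form $Y\times C'\times C$.

The values $z$ and $t_n$ form a fork of $R$ at position $n$, and hence a fork of $Q$. Thus $(v,z,t_n)\in F$ for some $v$, and $Y$ must restrict some coordinate. Lemma 3 therefore applies to $F$ and gives a term $m'$. By maximality there is a tuple $(x,b,b')\in F\cap(Y^+\times C'\times C)$. Then $(x,b,b)\in F$ as well, and
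$$m'\big((u,z,z),(x,b,b),(x,b,b')\big)\in F\cap(Y\times C'\times C).$$
This is a contradiction. ∎

*Proof of Proposition 1.* Start with $R=A^n$. As long as the family has a member $S$ such that $R\cap S$ has a smaller signature than $R$, replace $R$ by $R\cap S$. This stops after at most $(nd)^2$ steps. If the final $R$ were nonempty, the tuple given by Lemma 4 would lie in every member of the family. ∎

### 3.2 From instances to languages

Proposition 1 needs one Taylor algebra that preserves all the relations, and a critical language may have none. We get around this by fixing the tables of the polymorphisms one entry at a time, with a different algebra for each entry.

**Theorem 1.** *If $T=T^{\rm id}_\Sigma$, then $h_T(d)\le s^2d^{2a+3}$.*

*Proof.* Let $\Gamma$ be a nonempty language over a set $D$ of size $d$. The tables of operations interpreting the symbols of $\Sigma$ form a tuple in $D^n$, where $n\le sd^a$. For $R\in\Gamma$, let $S_R\subseteq D^n$ consist of the tables of idempotent operations that satisfy $\Sigma$ and preserve $R$. Since the identities have height one, every idempotent polymorphism of $R$ preserves $S_R$.

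Put $q=(nd)^2$, and suppose that every sublanguage with at most $dq$ relations is in $T$. Call a tuple $\pi\in D^i$ *good* if any $q$ or fewer of the sets $S_R$ have a common element with prefix $\pi$. The empty tuple is good.

Suppose that $\pi$ is good and has length less than $n$, but none of its $d$ one-step extensions is good. Each failure is witnessed by at most $q$ relations. Together these form a sublanguage $\Gamma'\in T$, whose idempotent polymorphisms give a Taylor algebra on $D$. The sets
$$\{t\in S_R : t\text{ has prefix }\pi\},\qquad R\in\Gamma',$$
are subuniverses of its $n$-th power and have empty intersection. By Proposition 1, at most $q$ of them already have empty intersection. This contradicts the goodness of $\pi$.

Hence some tuple of length $n$ is good. It lies in every $S_R$, so $\Gamma\in T$. Finally, $dq\le s^2d^{2a+3}$. ∎

For Example 1 the bound is $4d^9$. The exponent cannot be lowered below three.

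**Proposition 2.** *If $T=T^{\rm id}_\Sigma$ contains all majority languages, then $h_T(d)>\binom d3$ for $d\ge3$.*

*Proof.* List the three-element subsets of the domain as $E_1,\dots,E_M$, and fix $z\in E_M$. Let $\Gamma$ consist of the following $M+1$ relations:

- the graph of a cyclic permutation of $E_1$;
- the graph of a bijection $E_i\to E_{i+1}$, for each $i<M$;
- the relation $E_M^2\setminus\{(z,z)\}$.

Using the bijections, $\Gamma$ defines a cyclic permutation of $E_M$. It therefore defines the three rotations of the last relation, whose intersection is $\ne$ on $E_M$. So $\Gamma\notin T$.

Order $E_M$ with $z$ least, and carry this order to each $E_i$ along the bijections. For $0\le j\le M$, let $f_j$ be the majority operation that acts as follows on three distinct values forming $E_i$: it returns its first argument if $i\le j$, and their median in the order of $E_i$ otherwise. Then $f_0$ preserves all relations except possibly the first, and $f_M$ all except possibly the last. For $0<j<M$, the operation $f_j$ preserves all except possibly the bijection $E_j\to E_{j+1}$. Hence $\Gamma$ is $T$-critical. ∎

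## 4 Classes without idempotency

Without idempotency, a relation can also be indispensable because it prevents the language from collapsing onto a smaller domain. We show that this accounts for almost all the relations of a large critical language. In this section $T=T_\Sigma$ and $\eta=s^2d^{2a+3}$.

### 4.1 The structure of large critical languages

**Lemma 5.** *Every language $\Delta\in T$ over $d$ values has a sublanguage $G$ with $|G|\le d^6$ that has the same rank on that domain.*

*Proof.* Let $e$ be a retraction of least rank, with image $C$. By Lemma 2, $C$ carries a Taylor algebra that preserves $\Delta|_C$. Fix distinct $b,b'\in C$. For $R\in\Delta$, the maps $f:C\to C$ that preserve $R|_C$ and satisfy $f(b)=f(b')$ form a subuniverse of $C^C$. These subuniverses have no common element $f$, since $f\circ e$ would have smaller rank than $e$. By Proposition 1, at most $d^4$ relations witness this.

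Let $G$ collect these relations over all pairs $b,b'$. If $g$ is an endomorphism of $G$, then the restriction of $e\circ g$ to $C$ preserves $G|_C$, and is therefore injective. So $g$ has rank at least $|C|$. ∎

A *transversal* of a partition is a set with exactly one element in each block.

**Theorem 2.** *Let $\Gamma$ be a $T$-critical language over a set $D$ of size $d$, with $|\Gamma|>d^6+\eta$. Then there are a partition of $D$ and a sublanguage $H$ with $|\Gamma\setminus H|\le d^6$ that have the following property. Each $R\in H$ can be given a transversal $\lambda_R$ and a set $A_R\subseteq\lambda_R$, of size at most the arity of $R$, such that for all $Q,R\in H$,*
$$A_R\subseteq\lambda_Q\iff Q=R.$$

*Proof.* All ranks are taken on $D$. Let $c$ be the largest rank of a proper sublanguage of $\Gamma$. By Lemma 5, some $G\subseteq\Gamma$ with $|G|\le d^6$ has rank $c$. Put $H=\Gamma\setminus G$, so that $|H|>\eta\ge d^4$. For each $R\in H$, the language $\Gamma\setminus\{R\}$ is in $T$ and has rank exactly $c$.

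*Claim. There is no set $C$ of size $c$ onto which all the languages $\Gamma\setminus\{R\}$, $R\in H$, retract.*

Suppose that $C$ is such a set. A sublanguage $W\subseteq\Gamma$ with $|W|\le\eta$ omits some $R\in H$, so $W|_C\in T^{\rm id}_\Sigma$ by Lemma 2 applied to $\Gamma\setminus\{R\}$. Theorem 1 now gives $\Gamma|_C\in T^{\rm id}_\Sigma$. In particular, $C$ carries a Taylor algebra that preserves $\Gamma|_C$.

For $R\in H$, the retractions of $G\cup\{R\}$ onto $C$ form a subuniverse of $C^D$. Any $d^4$ of these subuniverses intersect, because they leave out some member of $H$. By Proposition 1 they all intersect, so $\Gamma$ retracts onto $C$. Lemma 2 then gives $\Gamma\in T$, a contradiction. This proves the claim.

Let $K$ be the set of endomorphisms of $G$ of rank $c$. For $g\in K$, let $\ker g$ be the partition of $D$ into the preimages of values under $g$. If $f,g\in K$, then $f\circ g$ and $g\circ f$ also have rank $c$. It follows that $\operatorname{im}f$ is a transversal of $\ker g$. Let $f*g$ be the map that sends each block of $\ker g$ to its element in $\operatorname{im}f$.

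The map $f\circ g$ has kernel $\ker g$ and image $\operatorname{im}f$, and it permutes this image. Hence $f*g$ is a power of $f\circ g$. In particular, $f*g$ belongs to $K$ and preserves every relation that both $f$ and $g$ preserve.

For each $R\in H$, choose $e_R\in K$ preserving $\Gamma\setminus\{R\}$, and put $\lambda_R=\operatorname{im}e_R$. All these sets are transversals of the kernel of any fixed member of $K$. We take that kernel as our partition.

Fix $R\in H$, choose $R'\in H\setminus\{R\}$, and put $f=e_R*e_{R'}$. We show that $f$ does not preserve $R$. Suppose it does, and let $Q\in H$. The map $e_R*e_Q$ preserves $\Gamma\setminus\{Q,R\}$. If $Q\neq R$, it also preserves $R$, because it equals $f*e_Q$. So every $\Gamma\setminus\{Q\}$ retracts onto $\lambda_R$, contrary to the claim.

Choose $u\in R$ with $f(u)\notin R$, and let $A_R\subseteq\lambda_R$ be the set of entries of $f(u)$. Suppose that $A_R\subseteq\lambda_Q$ for some $Q\ne R$. Then $e_Q*e_{R'}$ also sends $u$ to $f(u)$. This is impossible, since both $e_Q$ and $e_{R'}$ preserve $R$. ∎

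### 4.2 The Helly number

Let $\mu(d)$ be the largest product of positive integers with sum $d$. It is the largest number of transversals of a partition of $d$ values. For $d\ge2$ it is attained with blocks of sizes two and three, and
$$\mu(d)=\begin{cases}3^{d/3}&\text{if } d\equiv0\pmod3,\\ 4\cdot3^{(d-4)/3}&\text{if } d\equiv1\pmod3,\\ 2\cdot3^{(d-2)/3}&\text{if } d\equiv2\pmod3.\end{cases}$$
This is also the Moon–Moser bound on the number of maximal cliques in a graph [16].

**Lemma 6.** *Let $P=D_1\times\dots\times D_c$, where $c\ge3$ and the $D_i$ are disjoint sets of size at least two. Then $\{P\setminus\{\alpha\}:\alpha\in P\}\notin T$.*

*Proof.* Every proper subset of $P$ is an intersection of these relations. Label two elements of each $D_i$ by $0$ and $1$. The subset consisting of the all-$0$ and all-$1$ tuples defines the label-preserving bijections between these pairs. With them, the subset with labels $100\,0\cdots0$, $010\,0\cdots0$ and $001\,0\cdots0$ defines 1-in-3 on the pair in $D_1$. So every polymorphism acts on that pair as a projection. ∎

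**Theorem 3.** *For $T=T_\Sigma$ and all sufficiently large $d$,*
$$\mu(d)+\frac d3-1\;\le\; h_T(d)\;\le\;\mu(d)+d^6 .$$

*Proof.* The transversals in Theorem 2 are distinct. Hence $h_T(d)\le d^6+\max(\eta,\mu(d))$, and $\eta\le\mu(d)$ for large $d$.

For the lower bound, partition the domain into blocks $D_1,\dots,D_c$ of sizes two and three such that $P=D_1\times\dots\times D_c$ has $\mu(d)$ tuples. Then $c\ge d/3$. Put
$$\widehat P=D_1\times(D_1\cup D_2)\times\dots\times(D_1\cup D_c),\qquad \Gamma=\{\widehat P\setminus\{\alpha\}:\alpha\in P\}\cup\{D_2,\dots,D_c\}.$$
This language has $\mu(d)+c-1$ relations. It defines every $P\setminus\{\alpha\}$, so it is outside $T$ by Lemma 6.

If $\widehat P\setminus\{\alpha\}$ is removed, send each block $D_i$ to $\alpha_i$. The image of $\widehat P$ lies in $\widehat P$ and meets $P$ only in $\alpha$, so this map is a retraction. If $D_j$ is removed, take any $\alpha\in P$, send $D_j$ to $\alpha_1$, and send every other $D_i$ to $\alpha_i$. The image of $\widehat P$ lies in $\widehat P\setminus P$, so this is again a retraction.

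In both cases, each restricted relation is a product of singletons and sets $\{\alpha_1,\alpha_i\}$. By Lemmas 1(a) and 2, the sublanguage is in $T$. Thus $\Gamma$ is $T$-critical. ∎

This construction uses relations of arity about $d/3$. When the arity is bounded, the sets $A_R$ give the right answer.

**Theorem 4.** *For $T=T_\Sigma$ and every fixed $r>2a+3$, we have $h_T(d,r)=(1+o(1))\binom dr$ as $d\to\infty$.*

*Proof.* In Theorem 2, $A_R\subseteq A_Q$ implies $R=Q$. The sets $A_R$ thus form an antichain of sets of size at most $r$. For $d\ge2r$, the LYM inequality bounds their number by $\binom dr$. Since $d^6+\eta=o(d^r)$, the upper bound follows.

For the lower bound, put $c=\lfloor\sqrt d\rfloor$ and $q=\lfloor d/c\rfloor-r-1$. We build an instance whose variables have pairwise disjoint domains. Each of $x_1,\dots,x_c$ has one *default* value and $q$ other values. Each of $y_1,\dots,y_r$ has its own copy of $\{1,\dots,c\}$. At most $d$ values are used. Each constraint is a subset of the product of the domains of its variables, and the constraints are:

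1. $y_j<y_{j+1}$, for $j<r$;
2. if $y_j=i$ then $x_i$ is not default, for all $i$ and $j$;
3. for each assignment of non-default values to $r$ of the $x_i$, a constraint forbidding that assignment.

The instance is unsatisfiable. It becomes satisfiable if any constraint of the third kind is deleted: use the assignment that was forbidden, give the other $x_i$ their defaults, and let the $y_j$ list the non-default positions. A minimal unsatisfiable subinstance $I$ therefore keeps all $\binom cr q^r=(1-o(1))\binom dr$ constraints of the third kind.

Let $\Gamma$ be the language of $I$. Each relation determines its scope, so a proper sublanguage corresponds to a proper subinstance, which has a solution. Sending the domain of each variable to its value in that solution is a retraction that leaves one tuple per relation. So every proper sublanguage is in $T$.

Suppose that $\Gamma\in T$, and let $C$ be the image of a retraction of least rank. The restriction of $I$ to $C$ is still minimally unsatisfiable. By Lemma 2 and Proposition 1, it has at most $(c+r)^2d^2=O(d^3)$ constraints. This is false for large $d$, so $\Gamma$ is $T$-critical. ∎

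*Example 3.* Assume P ≠ NP and take the condition of Example 1. For large $d$ divisible by three, the largest minimally intractable language has $3^{d/3}+O(d^6)$ relations. With arity at most $r$, for fixed $r\ge10$, it has $(1+o(1))d^r/r!$ relations. In contrast, every language that is NP-hard with constants has a sublanguage of at most $4d^9$ relations that is NP-hard with constants.

## 5 Backdoors: algorithms and limits

We now combine these bounds with the bounded search tree of [9, 11], shrinking each obstruction to a critical one before branching.

**Theorem 5.** *STRONG $T$-BACKDOOR can be solved with $(rd)^{O(k)}N^{O(1)}$ steps and membership tests if $T=T^{\rm id}_\Sigma$, and with $(r2^d)^{O(k)}N^{O(1)}$ steps and membership tests if $T=T_\Sigma$.*

*Proof.* Start with $B=\emptyset$. At a node labelled $B$, test the residual language of each of the at most $d^k$ assignments of $B$. Accept if all are in $T$. Otherwise, take a residual language outside $T$ and delete relations greedily until it is critical. Choose one constraint for each of the at most $h_T(d)$ remaining relations.

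Any backdoor containing $B$ must contain a further variable from these constraints. Otherwise an extension of the same assignment would leave the critical language intact. If $|B|<k$, branch on these at most $r\,h_T(d)$ variables. The tree has depth at most $k$, and Theorems 1 and 3 give the bounds. ∎

The majority languages and $T_{BW}$ are recognizable in polynomial time (see [10]), which gives the following.

**Corollary 1.** *For the majority languages and for $T_{BW}$, STRONG $T$-BACKDOOR can be solved in time $(rd)^{O(k)}N^{O(1)}$.*

For bounded arity, the cost of finding such a backdoor is thus polynomial in $N$ and in the number $d^k$ of its assignments.

For any condition, a membership test takes time $2^{d^{O(1)}}N^{O(1)}$ by enumeration of the tables. Our last result allows for this cost, and shows that the gap in Theorem 5 is inherent. The Exponential Time Hypothesis (ETH) [13] implies that 3-SAT on $n$ variables cannot be solved in time $2^{o(n)}$.

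**Theorem 6.** *Assuming ETH, STRONG $T_\Sigma$-BACKDOOR cannot be solved in time $2^{o(d)k+d^{O(1)}}N^{O(1)}$, even on instances with $r=O(d)$.*

*Proof.* Take a 3-CNF formula with $n$ variables and no empty or repeated clause. We first turn it into a HITTING SET instance in the standard way. Split the variables into $k_0=O(n/\log n)$ groups of size $\lceil\log_2n\rceil$, the last possibly smaller. Let $U$ be the set of pairs formed by a group and an assignment of that group. Create one set for each group, containing its pairs, and one set for each clause, containing the pairs that satisfy it. Call these sets $S_1,\dots,S_M$. They have a hitting set of size at most $k_0$ if and only if the formula is satisfiable.

Put $\ell=\lceil\log_2M\rceil$, $c=\lceil\log_2|U|\rceil+2$ and $k=k_0+\ell$. The domain consists of the values $0,1,2$ and of $c$ further disjoint two-element sets $D_1,\dots,D_c$. We read the tuples of $P=D_1\times\dots\times D_c$ as bit strings, and call a tuple *special* if its first two bits agree. The special tuples form $2^{c-2}\ge|U|$ complementary pairs. For each $j$, fix a map from these pairs onto $S_j$. Fix also distinct codes $\gamma_1,\dots,\gamma_M\in\{0,1\}^\ell$.

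The CSP has a variable $x_u$ for each $u\in U$, and $\ell$ *guard* variables. Every other variable is *fresh*, meaning that it occurs in one constraint only. The constraints are as follows.

- For each guard, add $k+1$ copies of the relation $Z=\{(0,1,0,0),(1,0,1,0),(2,0,0,1)\}$, each on that guard followed by three fresh variables.
- For each $j\le M$ and $\alpha\in P$, add the relation $\{\gamma_j\}\times(P\setminus\{\alpha\})$ on the guards followed by $c$ further variables. If $\alpha$ is special and its pair is mapped to $u\in S_j$, the first of these $c$ variables is $x_u$. All the others are fresh.

The instance has polynomial size, $d=2c+3=\Theta(\log n)$, and $r=O(d)$.

Suppose that $B$ is a backdoor of size at most $k$. Since $Z$ defines 1-in-3 and $B$ cannot meet $k+1$ copies through fresh variables, $B$ contains all the guards. Assign the code $\gamma_j$ to the guards. By Lemma 6, $B$ must contain a non-guard variable of some constraint of index $j$. This is either $x_u$ with $u\in S_j$, or a fresh variable, for which we substitute any element of $S_j$. We obtain a hitting set of size at most $k_0$.

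Conversely, let $X$ be a hitting set of size at most $k_0$. Assign arbitrary values to the guards and to the variables $x_u$ with $u\in X$. Each copy of $Z$ keeps at most one tuple. If the guards spell no code, all other relations become empty, and the residual language is in $T_\Sigma$.

Otherwise the guards spell some $\gamma_j$, and the constraints of the other indices become empty. Take $u\in X\cap S_j$ and a pair mapped to $u$. One member $\alpha$ of this pair has $\alpha_1$ different from the value of $x_u$. Consider the residual relation of the constraint indexed by $j$ and $\beta\in P$. There are three cases.

- If its first non-guard variable is unassigned, then $\beta\ne\alpha$, and the relation contains $\alpha$.
- If $\beta=\alpha$, the relation is empty or equals $D_2\times\dots\times D_c$.
- If that variable is assigned and $\beta\ne\alpha$, then $\beta$ is special. It therefore differs from $\alpha$ after the first position, and the relation is empty or contains $(\alpha_2,\dots,\alpha_c)$.

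Hence the map that sends each $D_i$ to $\alpha_i$ and fixes $0,1,2$ is a retraction that leaves at most one tuple per relation. The residual language is in $T_\Sigma$, so the assigned variables form a backdoor of size at most $k$.

Finally, $k=O(n/\log n)$, so the stated running time would be $2^{o(n)}$. ∎

## 6 Related work

Carbonnel, Cooper and Hebrard [9] introduced Helly classes. Their Corollary 1, on finite unions of classes, yields $h_T(d)\le d^{sd^a}$ when applied on a fixed domain. For tractability with constants, the count of minimal Taylor algebras in [1] improves this to $d^{d^3}$. Gaspers et al. [11] proved that backdoor detection is fixed-parameter tractable in $k+d+r$ for a wide range of classes defined by polymorphisms. Their search ranges over the candidate operations, whose number is exponential in $d^3$ for majority. Theorem 5 makes the branching factor polynomial in $d$ for the idempotent classes considered here.

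The sets $S_R$ in Theorem 1 encode the indicator problem of [14]. Fixing its variables one at a time is a familiar method for recognizing tractable languages [4, 10], where it relies on a uniform algorithm. Our argument needs no such algorithm. Bodirsky [5] recently showed that the class of Example 1 can be recognized in time $d^{O(d)}N^{O(1)}$, which can serve as the membership test in Theorem 5.

Chen and Larose [10] showed that recognition is NP-hard for many non-idempotent conditions. Our lower bounds use a device that also appears in that setting: when variables have disjoint domains, a solution gives an endomorphism (see [5, Remark 1.6]). The facts on kernels and images in the proof of Theorem 2 are a special case of the Rees–Suschkewitsch description of the minimal ideal of a finite semigroup.

## 7 Conclusion

For each condition $\Sigma$, we have determined the Helly number of $T_\Sigma$ on large domains up to an additive term $d^6$, and shown that idempotency makes it polynomial. The exponential growth comes from relations that each block the collapse of the domain onto one transversal. Under ETH, this difference carries over to the cost of finding backdoors.

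Some quantities remain open. For tractability with constants, the exponent of $d$ lies between $3$ and $9$. Theorem 4 does not cover small arities. Our proofs also do not apply to classes defined by infinitely many identities, such as the languages with totally symmetric polymorphisms of all arities.
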